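# Spurious Factors from Fixed Quadrature in High-dimensional Exploratory Item Factor Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

In exploratory item factor analysis, the marginal likelihood is often evaluated on a fixed quadrature grid, and the number of factors is then chosen by the Bayesian information criterion (BIC). We ask how many factors this procedure finds in a long test. We consider the multidimensional two-parameter logistic model with $K$ true factors, bounded item parameters, a well-conditioned loading matrix, and a latent density with a Gaussian envelope. The numbers $N$ of people and $J$ of items grow at polynomially related rates, and the likelihood is maximized globally without constraints.

For any fixed rule with $q\ge2$ nodes per dimension, a suitably growing set of candidate dimensions, and $N=o(J(\log J)^{3/2})$, we show that BIC selects
$$(1+o_P(1))\,\frac{K\log\min(N,J)}{2H}$$
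factors. Here $H$ is an explicit constant between the Shannon entropy of the quadrature weights and $\log q$. For larger $N$, the formula is a lower bound. The selected solution nevertheless recovers the response probabilities, and its truncated logit matrix yields $K$ and the loadings up to a rotation.

We also let the grid grow. When $N\asymp J$ and $q=J^{a+o(1)}$, the selected number converges to $\max\{K,\lceil K/(2a)\rceil\}$ for equally spaced nodes and to $\max\{K,\lceil K/a\rceil\}$ for Gauss–Hermite nodes, provided that the ratio is not an integer and the limit belongs to a fixed candidate set.

## 1 Introduction

Exploratory item factor analysis (IFA; Bock, Gibbons, and Muraki, 1988) explains the dependence among item responses by a few latent factors. Its first task is to decide how many factors there are. A common approach is to fit each candidate dimension by marginal maximum likelihood (MML) and to compare the fits by BIC (Schwarz, 1978). In the EM algorithm of Bock and Aitkin (1981), the integral over the factors is replaced by a sum over a product grid that is shared by all respondents. The quantity entering BIC is then the maximum of this discretized likelihood.

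Chen, Li, and Zhang (2019) study IFA when the numbers of people and items both diverge, and prove consistency of a constrained joint maximum likelihood estimator. Their simulations take $N$ proportional to $J$ and contain an unexpected finding: the loading error of the MML estimator eventually increases with the size of the data, even under a correct normal prior. They suggest the fixed quadrature points as a possible cause. In that comparison, the MML estimator is given the true dimension.

The weakness of fixed grids is well documented. Schilling and Bock (2005) point out that, for long tests, sparse fixed nodes evaluate the likelihood poorly, which affects both estimation and likelihood ratio tests. Lesaffre and Spiessens (2001) report related instability in mixed models. Stringer and Bilodeau (2022) prove that the relative error of a fixed rule does not vanish as the integrand concentrates. These works do not determine which dimension is selected.

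Other recent theory does not involve a fixed grid. Cui and Xu (2026) prove consistency and asymptotic normality of the exactly integrated MML estimator for diverging $N$ and $J$, with known dimension and a constrained parameter space. Chen and Li (2022) give a consistent criterion for the dimension based on the joint likelihood. Nguyen and Hirose (2026) study BIC in linear factor analysis, and Suzuki (2026) studies a singular BIC for item response models.

In this paper, we ask what the fixed-grid likelihood does when it is allowed to choose the dimension. To our knowledge, this question has not been studied. To see why the answer need not be $K$, take one true factor and $q$ equally spaced nodes. Add a second factor whose loadings are $1/q$ times those of the first, so that item $j$ has linear predictor $d_j+a_j(z_1+z_2/q)$. Under exact normal integration, this is still a one-factor model. On the grid, however, $z_1+z_2/q$ takes $q^2$ values. The second factor serves as a second digit of the first, and a long test rewards the added precision.

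We determine how many such digits BIC retains, under the logistic model and the conditions of Section 2. For a fixed rule and $N=o(J(\log J)^{3/2})$, we obtain a logarithmic law with its exact constant, which depends on the weights but not on the node locations. For rules that grow with $J$ and for $N\asymp J$, we obtain the exact integer limit outside boundary cases. We also show that, for a fixed rule, the overextracted solution consistently recovers the true structure.

Several ideas are borrowed. The quantity $(K/2)\log J$ is the leading term of the information that $J$ observations carry about $K$ parameters (Clarke and Barron, 1990), and its comparison with an entropy parallels channel resolvability (Han and Verdú, 1993). Our lower bound on the lack of fit combines fractional moments in the manner of Gallager (1965), likelihood bracketing (Wong and Shen, 1995), and a version of the heavy-coordinate theorem of Clarkson, Wang, and Woodruff (2019). The matching construction uses the random translation argument of Erdős and Rényi (1965). We prove the versions that we need.

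Section 2 describes the procedure and states the results, and Section 3 discusses their scope. All proofs are in the appendix.

## 2 Fixed-Quadrature Marginal Maximum Likelihood Estimation

### 2.1 IFA Model for Dichotomous Responses

Respondent $i=1,\dots,N$ has a latent vector $\theta_i\in\mathbb R^K$, where $K\ge1$ is fixed. Item $j=1,\dots,J$ has intercept $d_j^*$ and loading vector $a_j^*$. Given the latent vectors, the responses are independent, with
$$P(Y_{ij}=1\mid\theta_i)=f(m^*_{ij}),\qquad m^*_{ij}=d_j^*+(a_j^*)^\top\theta_i,\qquad f(x)=\frac{e^x}{1+e^x}.$$
All responses are observed. We write $A^*$ for the $J\times K$ loading matrix, $d^*$ for the intercept vector, and $M^*=(m^*_{ij})$. The joint likelihood of an $N\times J$ logit matrix $M$ is
$$L(M)=\prod_{i,j}f(m_{ij})^{Y_{ij}}\{1-f(m_{ij})\}^{1-Y_{ij}}.$$

The following conditions are used throughout, with constants $C_1\ge1$ and $C_2,C_3>0$.

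- **A1.** The $\theta_i$ are i.i.d. with mean zero, identity covariance, and a density satisfying $g(\theta)\le C_1\exp(-\|\theta\|^2/C_1)$.
- **A2.** $\sqrt{(d_j^*)^2+\|a_j^*\|^2}\le C_2$ for all $j$, and the $K$th singular value of $A^*$ is at least $C_3\sqrt J$.
- **A3.** $N,J\to\infty$, with $\log N/\log J$ bounded away from zero and infinity.

Condition A1 includes the standard normal distribution, so the effects below occur even when the usual prior is correct. It also includes every standardized bounded density with bounded support. Condition A2 consists of the item conditions of Chen et al. (2019).

### 2.2 Fixed-Quadrature Likelihood and BIC

A *rule* is a set $\mathcal X=\{x_1,\dots,x_q\}$ of $q\ge2$ distinct nodes with positive weights $w_1,\dots,w_q$ that sum to one. For a vector or matrix $z$ with entries in $\mathcal X$, let $w(z)$ be the product of the weights of its entries. With $k$ factors, the discretized marginal log-likelihood is
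$$
\begin{aligned}
\ell_k(A,d)&=\sum_{i=1}^N\log\sum_{z\in\mathcal X^k}w(z)\prod_{j=1}^J f(d_j+a_j^\top z)^{Y_{ij}}\{1-f(d_j+a_j^\top z)\}^{1-Y_{ij}}\\
&=\log\sum_{Z\in\mathcal X^{N\times k}}w(Z)\,L(ZA^\top+\mathbf 1_Nd^\top).
\end{aligned}\tag{1}
$$
Let $\hat\ell_k$ be its supremum over all $A\in\mathbb R^{J\times k}$ and $d\in\mathbb R^J$. The selected dimension is any
$$\hat K\in\operatorname*{arg\,min}_{1\le k\le k_{\max}}\{-2\hat\ell_k+J(k+1)\log N\}.$$

We use the notation
$$n=\min(N,J),\qquad \mathcal I=\frac K2\log n,\qquad \lambda_N=\frac{J\log N}{2N},\qquad D_k=\frac{\log L(M^*)-\hat\ell_k}{N}.$$
Thus $D_k$ is the lack of fit per person, $\lambda_N$ is the penalty per person for one factor, and $\hat K$ minimizes
$$T_k=D_k+\lambda_Nk.$$

### 2.3 Theoretical Properties: Selection of Number of Factors

We first keep the rule fixed.

- **A4.** The same rule is used for all $k$, $N$ and $J$. Moreover, $k_{\max}/\log N\to\infty$ and $k_{\max}\le\exp(\sqrt{\log N})$ for large $N$.

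For example, $k_{\max}=\lceil(\log N)^2\rceil$ is allowed.

For a probability vector $v$, write $H(v)=-\sum_lv_l\log v_l$ and $H(v,w)=-\sum_lv_l\log w_l$. For $0\le\beta\le1$, let
$$\psi(\beta)=\log\sum_{l=1}^qw_l^\beta,\qquad v_\beta=e^{-\psi(\beta)}(w_1^\beta,\dots,w_q^\beta).$$
The function $\psi$ decreases strictly from $\log q$ to $0$. For each $\lambda\in[0,\infty)$, there is therefore a unique $\beta_\lambda\in(0,1]$ with
$$\psi(\beta_\lambda)=\lambda\beta_\lambda.\tag{2}$$
Set $H_\lambda=H(v_{\beta_\lambda})$ and $H_\infty=\log q$. As $\lambda$ increases, $H_\lambda$ moves from $H_0=H(w)$ to $\log q$.

**Theorem 1.** *Assume A1–A4, and let $\lambda_N\to\lambda\in[0,\infty]$.*

*(a) If $N=o(J(\log J)^{3/2})$, then*
$$\frac{\hat K}{\log n}\to\frac{K}{2H_\lambda}\quad\text{in probability.}$$

*(b) If $\lambda=0$, then, without this restriction on $N$, for every $\epsilon>0$,*
$$P\Big(\hat K\ge(1-\epsilon)\frac{K\log n}{2H(w)}\Big)\to1.$$

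The restriction in (a) holds automatically when $\lambda>0$. The case $N=O(J)$ includes the proportional growth used by Chen et al. (2019), and there the proof also gives a rate.

**Corollary 1.** *Under A1–A4 and $N=O(J)$,*
$$\hat K=\frac{K\log n}{2\log q}+O_P\big(\sqrt{\log N}\big).$$

Theorem 1 has a coding interpretation. About $\mathcal I$ nats are needed to locate a respondent to precision $n^{-1/2}$. The fitted model writes this location as a string of nodes. Each use of node $x_l$ costs $\log(1/w_l)$ through the weights and $\lambda$ through the penalty. Equation (2) can be rewritten as
$$\sum_{l=1}^q\exp\big[-\beta_\lambda\{\lambda+\log(1/w_l)\}\big]=1,$$
which is Shannon's (1948) equation for the capacity of a noiseless channel with these symbol costs. The theorem says that $\hat K$ is, to first order, the length of the cheapest code. This holds although the model can only decode linearly, and although its item parameters are fitted to the same data.

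Any smaller penalty that is linear in $k$ selects at least $\hat K$ factors, so the lower bounds also apply to AIC. Subtracting $k(k-1)/2$ from the parameter count changes $T_k$ by $O(\lambda_Nk^2/J)$. This is absorbed by the error terms in the proofs and alters none of the results.

### 2.4 Theoretical Properties: Recovery of Response Probabilities and Loadings

We next show that the extra factors describe the $K$ true traits rather than new ones.

Let $(\hat A,\hat d)$ be any $\hat K$-factor solution with $\ell_{\hat K}(\hat A,\hat d)\ge\hat\ell_{\hat K}-1$. Let the $i$th row of $\hat Z$ be a posterior mode of respondent $i$ on the grid, and put $\hat M=\hat Z\hat A^\top+\mathbf 1_N\hat d^\top$. Since the fit is unconstrained, we truncate the entries of $\hat M$ to $[-\log N,\log N]$ and call the result $\bar M$.

To standardize the solution, center the columns of $\bar M/\sqrt{NJ}$ to obtain a matrix $\tilde G$. Let $\tilde K$ be the number of singular values of $\tilde G$ above $n^{-1/4}$. Let $\tilde U$ contain the corresponding left singular vectors, and set $\tilde A=\sqrt J\,\tilde G^\top\tilde U$. This step resembles the spectral procedure of Zhang, Chen, and Li (2020).

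**Theorem 2.** *Assume A1–A4. There is a constant $C$ such that, with $\varepsilon_N=n^{-1}\exp(C\sqrt{\log N})$, each of the following holds with probability tending to one.*

*(a) $\dfrac1{NJ}\|\bar M-M^*\|_F^2\le\varepsilon_N$.*

*(b) $\tilde K=K$, and $\displaystyle\min_{Q^\top Q=I_{K\times K}}\frac1{JK}\|A^*-\tilde AQ\|_F^2\le\varepsilon_N$.*

*(c) If $\hat K$ is replaced by a fixed $k$, such as $k=K$, then the loss in (a) exceeds a positive constant.*

Since $f$ is Lipschitz, (a) also bounds the mean squared error of the response probabilities. The rate is $\varepsilon_N=n^{-1+o(1)}$, even for a rule with two nodes. By (c), when persons are scored on the grid, no fixed number of factors achieves consistency in the loss of (a).

### 2.5 Extension: Rules That Grow with the Test Length

In practice, only a few dimensions are compared, and fewer nodes are often used for larger $k$. We now let the rule depend on both $k$ and $J$.

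- **A5.** $k_{\max}$ is fixed. For each $k\le k_{\max}$, the rule used with $k$ factors has a spacing $h$ such that $\log(1/h)/\log J\to\alpha_k\in(0,\infty)$ and the following hold.
  - (i) For some real $x_0$ and every integer $|m|\le1/h$, there is a node within $C_4h^2$ of $x_0+mh$ whose weight is at least $h/C_4$. Here $C_4$ is a constant.
  - (ii) For each fixed $\beta\in(0,1)$, $\psi(\beta)\le\{1-\beta+o(1)\}\log(1/h)$.

Part (i) asks for a nearly uniform central portion of the grid. Part (ii) says that the effective number of nodes is about $1/h$.

**Theorem 3.** *Assume A1–A3, A5, and $J=O(N)$. Suppose that*
$$k_0=\min\{k:K\le k\le k_{\max},\ k\alpha_k\ge K/2\}$$
*exists and satisfies $k_0\alpha_{k_0}>K/2$. Then $P(\hat K\ge k_0)\to1$. If also $N=O(J)$, then $P(\hat K=k_0)\to1$.*

In words, when $N\asymp J$, BIC adds factors until the effective size $h^{-k}$ of the whole grid passes $J^{K/2}$. The number $k_0$ need not be a multiple of $K$, because one extra factor can refine several traits at once.

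The *rectangular rule* has $q$ equally spaced nodes on a fixed interval containing $[-2,2]$, with weights proportional to the standard normal density. It satisfies A5 with $h\asymp1/q$. The Gauss–Hermite rule satisfies A5 with $h\asymp1/\sqrt q$.

**Corollary 2.** *Assume A1–A3 and $N\asymp J$, and use $q=J^{a+o(1)}$ nodes for every $k$, where $a>0$. Put $\kappa=K/(2a)$ for the rectangular rule and $\kappa=K/a$ for the Gauss–Hermite rule. If $\kappa$ is not an integer and $k_{\max}\ge\max\{K,\lceil\kappa\rceil\}$ is fixed, then*
$$P\big(\hat K=\max\{K,\lceil\kappa\rceil\}\big)\to1.$$

For example, take two standard normal factors and $q=\lceil J^{0.45}\rceil$. BIC eventually reports three factors under the rectangular rule and five under the Gauss–Hermite rule.

## 3 Discussion

We have characterized the dimension chosen by BIC when the marginal likelihood of a long test is evaluated on a nonadaptive product grid. Under our conditions, the answer reflects the quadrature rule as well as the true dimension. Unlike the difficulty factors discussed by McDonald and Ahlawat (1974), the extra factors arise with correctly specified item response functions. The results suggest two checks on a selected dimension: repeating the selection with more nodes, and inspecting the singular values of the fitted logit matrix.

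Several questions remain. First, outside the range $N=o(J(\log J)^{3/2})$, Theorem 1 gives only a lower bound. The penalty per person is then very small, and further factors might be retained to improve the shape of the latent distribution.

Second, the results are asymptotic and concern global maxima, which an EM run need not reach. We have not studied finite samples. With the 31 nodes used by Chen et al. (2019), the leading term in Corollary 1 exceeds $K$ only when $n>31^2$, beyond their simulated range. We also do not identify the limit of the loadings when $k=K$ is imposed.

Third, we have treated the logistic link with complete data. Other links, missing responses, and the boundary case $k_0\alpha_{k_0}=K/2$ require further work.

## Appendix: Proofs

Throughout, $C$ and $c$ are positive constants that may change between lines and do not depend on $N$, $J$ or $k$. We take $N$ large and write "w.h.p." for "with probability tending to one". Put
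$$s_N=\sqrt{\log N},\qquad R=2\sqrt{C_1}\,s_N,\qquad \mathcal E=\{\max_i\|\theta_i\|\le R\}.$$
By A1, $P(\mathcal E)\to1$. On $\mathcal E$, we have $|m_{ij}^*|\le C_2(1+R)$. For a vector or matrix $\Delta$, let $\rho(\Delta)$ be the sum of $\min(x^2,1)$ over its entries $x$.

### A. Lower Bound on the Lack of Fit

The first lemma controls overfitting in an unconstrained logistic regression. Its bound depends neither on the design nor on $N$, which makes it smaller than the BIC penalty in our application.

**Lemma 1.** *Let $Y_1,\dots,Y_N$ be independent and binary, with $P(Y_i=1)=f(\eta_i)$ and $\max_i|\eta_i|\le\bar\eta$. Let $\Lambda(\Delta)$ be the likelihood ratio of $\eta+\Delta$ to $\eta$. Let $W\subset\mathbb R^N$ be a subspace of dimension at most $r$, where $r\ge1$. For $0<\epsilon\le1/4$, put*
$$\gamma=\tfrac12\epsilon f'(\bar\eta+1)^2,\qquad X=\sup_{\Delta\in W}\Lambda(\Delta)e^{\gamma\rho(\Delta)}.$$
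*Then $EX^\beta\le(Cr/\gamma)^{12\beta r}$ for $0<\beta\le1-\epsilon$, where $C$ is absolute.*

*Proof.* Fix an integer $t\ge1$ and consider the shell $W_t=\{\Delta\in W:t-1\le\rho(\Delta)<t\}$.

*Step 1: heavy coordinates.* Let $S$ be the set of $i$ such that $|\Delta_i|\ge1$ for some $\Delta\in W_t$. Following the sampling idea of Clarkson et al. (2019), we show that $|S|\le m:=8rt$.

Form a random set $\mathcal R$ by including each index independently with probability $1/(2t)$. For $i\in\mathcal R$, consider the leverage
$$\sup_{\Delta\in W}\frac{\Delta_i^2}{\sum_{l\in\mathcal R}\Delta_l^2},\qquad 0/0:=0.$$
The leverages are the diagonal entries of the orthogonal projection onto the restriction of $W$ to $\mathcal R$. Hence they sum to at most $r$.

Take $i\in S$ and $\Delta\in W_t$ with $|\Delta_i|\ge1$. Given $i\in\mathcal R$, Markov's inequality shows that $\sum_{l\in\mathcal R\setminus\{i\}}\min(\Delta_l^2,1)<1$ with probability at least $1/2$. In that case $\sum_{l\in\mathcal R\setminus\{i\}}\Delta_l^2<1$, so the leverage of $i$ is at least $1/2$. Taking expectations gives $r\ge|S|/(8t)$.

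*Step 2: a partition of the shell.* Classify $\Delta\in W_t$ by the integers $\lfloor m^2f(\eta_i+\Delta_i)\rfloor$, $i\in S$. These are determined by membership in at most $m^3$ half-spaces of $W$, so there are at most $(m^3+1)^r$ classes.

The vectors $\Delta_{S^c}$ lie in a ball of radius $\sqrt t$ in a space of dimension at most $r$. Split this ball into at most $(5\sqrt t)^r$ sets of diameter at most one. The two classifications together divide $W_t$ into at most $(Crt)^{4r}$ cells.

*Step 3: one cell.* Fix a cell and a point $\Delta^0$ in it. Let $p_i$ and $p_i^0$ be the Bernoulli mass functions with logits $\eta_i$ and $\eta_i+\Delta_i^0$. We have
$$\sum_y\sqrt{p_i(y)p_i^0(y)}\le1-\tfrac12\{p_i(1)-p_i^0(1)\}^2,\qquad |p_i(1)-p_i^0(1)|\ge f'(\bar\eta+1)\min(|\Delta_i^0|,1).$$
Convexity in the exponent then gives, for $0\le\delta\le1/2$,
$$\sum_yp_i(y)^\delta p_i^0(y)^{1-\delta}\le1-\delta f'(\bar\eta+1)^2\min\{(\Delta^0_i)^2,1\}.\tag{3}$$

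Factor $\Lambda=\Lambda_S\Lambda_{S^c}$. On $S$, every mass function from the cell is at most $p_i^0+m^{-2}$, and $(p_i^0+m^{-2})^{1-\epsilon}\le(p_i^0)^{1-\epsilon}+1/m$. By (3) with $\delta=\epsilon$,
$$E\sup_{\rm cell}\Lambda_S^{1-\epsilon}\le\prod_{i\in S}\Big[1-2\gamma\min\{(\Delta_i^0)^2,1\}+\frac2m\Big]\le e^{2-2\gamma\rho(\Delta^0_S)}.$$

On $S^c$, write $\Lambda_0=\Lambda_{S^c}(\Delta^0)$. Let $U$ be the norm of the projection of $(Y_i-p_i^0(1))_{i\notin S}$ onto the restriction of $W$ to $S^c$. Concavity of the log-likelihood gives $\sup_{\rm cell}\Lambda_{S^c}\le\Lambda_0e^U$.

The quantity $E(\Lambda_0e^{2U})$ is the expectation of $e^{2U}$ under the $p_i^0$. A $1/2$-net of the unit sphere and Hoeffding's lemma bound it by $5^re^2$. The Cauchy–Schwarz inequality and (3) with $\delta=2\epsilon$ now give
$$E\sup_{\rm cell}\Lambda_{S^c}^{1-\epsilon}\le(E\Lambda_0^{1-2\epsilon})^{1/2}\{E(\Lambda_0e^{2U})\}^{1/2}\le5^re^{1-2\gamma\rho(\Delta^0_{S^c})}.$$

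*Step 4: summation.* The two suprema in Step 3 are independent, and $\rho(\Delta^0)\ge t-1$. Summing over cells and shells,
$$EX^{1-\epsilon}\le\sum_{t\ge1}(Crt)^{4r}5^re^{3-2\gamma(t-1)+\gamma t}\le(Cr/\gamma)^{9r}.$$
Here we used $t^{4r}e^{-\gamma t/2}\le(8r/\gamma)^{4r}$ and $\sum_te^{-\gamma t/2}\le2/\gamma$. Jensen's inequality and $1-\epsilon\ge3/4$ complete the proof. ∎

For a nonrandom $N\times k$ matrix $Z$ with rows $z_i$, define
$$V(Z)=\inf_{b\in\mathbb R^K,\,B\in\mathbb R^{K\times k}}\ \sum_{i=1}^N\min(\|\theta_i-b-Bz_i\|^2,1).$$

**Lemma 2.** *Assume A1 and A2, and let $N\ge k+1$.*

*(a) There is a constant $c_1>0$ such that $\rho(ZA^\top+\mathbf 1_Nd^\top-M^*)\ge c_1JV(Z)$ for all $Z$, $A$ and $d$.*

*(b) $Ee^{-tV(Z)}\le C^Nt^{-K(N-k-1)/2}$ for all $Z$ and all $t>0$.*

*Proof.* (a) Call the left side $\rho$, and let $c_0=C_3^2/(2C_2^2)$. Discard the items whose column contributes more than $\rho/(c_0J)$. At most $c_0J$ items are discarded. For every unit vector $u$, the remaining items therefore satisfy $\sum_j(u^\top a_j^*)^2\ge C_3^2J/2$.

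We can thus choose $K$ remaining items in turn, each with loading vector at distance at least $C_3/\sqrt2$ from the span of the earlier ones. Their loading matrix $A_0^*$ has absolute determinant at least $(C_3/\sqrt2)^K$ and norm at most $C_2\sqrt K$. Its smallest singular value is therefore at least some constant $c\in(0,1]$.

On these $K$ items, row $i$ of the logit difference equals $A_0^*(b+Bz_i-\theta_i)$, for some $b$ and $B$ that do not depend on $i$. Hence $K\rho/(c_0J)\ge c^2V(Z)$.

(b) The claim is trivial for $t<1$, so let $t\ge1$. By A1, at the cost of a factor $C^N$, we may take the $\theta_i$ to be $N(0,(C_1/2)I_{K\times K})$. We have
$$V(Z)=\min_{S\subset\{1,\dots,N\}}\{N-|S|+\mathrm{RSS}_S\},$$
where $\mathrm{RSS}_S$ is the residual sum of squares from regressing $\theta_i$ on $(1,z_i)$ over $i\in S$. It is $C_1/2$ times a chi-squared variable with at least $K(|S|-k-1)$ degrees of freedom. Since $C_1\ge1$,
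$$Ee^{-tV(Z)}\le C^N\sum_Se^{-t(N-|S|)}t^{-K(|S|-k-1)/2}=C^Nt^{K(k+1)/2}(e^{-t}+t^{-K/2})^N.$$
Finally, $e^{-t}\le Ct^{-K/2}$. ∎

**Proposition 1.** *Assume A1–A3 and $k_{\max}\le e^{s_N}$. The rule may be any nonrandom rule depending on $k$, $N$ and $J$. For any nonrandom sequence $\beta\in(0,1-1/\log N]$, w.h.p., simultaneously for all $k\le k_{\max}$,*
$$D_k\ge\frac1\beta\Big\{\frac K2\log(\beta J)-k\psi(\beta)-Cs_N\Big\}-\frac{C\lambda_Nk}{s_N}.\tag{4}$$
*The constant $C$ depends neither on $\beta$ nor on the rule.*

*Proof.* Condition on latent vectors in $\mathcal E$, and fix $Z\in\mathcal X^{N\times k}$. Apply Lemma 1 to each item $j$ with $\epsilon=1/\log N$, $\bar\eta=C_2(1+R)$ and $r=k+2$. Take $W$ to be the span of $\mathbf 1_N$, the columns of $Z$, and column $j$ of $M^*$. Then $\log(r/\gamma)\le Cs_N$.

Let $X(Z)$ be the product of the resulting $J$ variables, which are conditionally independent. On $\mathcal E$,
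$$E\{X(Z)^\beta\mid\theta_1,\dots,\theta_N\}\le e^{C\beta kJs_N}.\tag{5}$$
By the definition of $X(Z)$ and Lemma 2(a), every $M=ZA^\top+\mathbf 1_Nd^\top$ satisfies
$$L(M)/L(M^*)\le X(Z)e^{-\gamma\rho(M-M^*)}\le X(Z)e^{-c_1\gamma JV(Z)}.\tag{6}$$
Insert (6) into (1). Since $x\mapsto x^\beta$ is subadditive,
$$e^{-\beta ND_k}\le\sum_Zw(Z)^\beta X(Z)^\beta e^{-c_1\gamma\beta JV(Z)}.\tag{7}$$
Now use (5), Lemma 2(b), and $\sum_Zw(Z)^\beta=e^{Nk\psi(\beta)}$ to obtain
$$E(1_{\mathcal E}e^{-\beta ND_k})\le C^Ne^{Nk\psi(\beta)+C\beta kJs_N}(c_1\gamma\beta J)^{-K(N-k-1)/2}.$$
By Markov's inequality, with probability at least $P(\mathcal E)-k_{\max}e^{-N}$, the variable $e^{-\beta ND_k}$ is at most $e^N$ times this bound for every $k$. Taking logarithms gives (4), because $\log(1/\gamma)\le Cs_N$, $(k+1)(\log J)/N=o(1)$ uniformly, and $Js_N/N=2\lambda_N/s_N$. ∎

### B. Upper Bound on the Lack of Fit

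**Lemma 3.** *Assume A1–A3. Suppose that nonrandom $b\in\mathbb R^K$, $B\in\mathbb R^{K\times k}$ and $u\ge0$ satisfy*
$$\sum_{z\in\mathcal X^k:\ \|b+Bz-\theta\|\le n^{-1/2}}w(z)\ge e^{-u}\qquad\text{for all }\|\theta\|\le R.$$
*Then $D_k\le u+CJ/n$ w.h.p.*

*Proof.* Take $A=A^*B$ and $d=d^*+A^*b$, and work on $\mathcal E$. For respondent $i$, restrict the sum in (1) to the $z$ with $\|b+Bz-\theta_i\|\le n^{-1/2}$. Let $\bar\theta_i$ be the weighted mean of $b+Bz$ over this set.

The second derivative of a Bernoulli log-likelihood with respect to its logit is at least $-1/4$. Jensen's inequality and Taylor's theorem therefore give
$$D_k\le u+\frac{C_2^2J}{8n}-\frac1N\sum_{i,j}\{Y_{ij}-f(m^*_{ij})\}(a_j^*)^\top(\bar\theta_i-\theta_i).$$
Given the latent vectors, the last term has mean zero and variance at most $C_2^2J/(4nN)$. By Chebyshev's inequality, its absolute value is at most $J/n$ w.h.p. ∎

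The next lemma shows that linear combinations of nodes with prescribed frequencies can cover an entire interval with almost no waste.

**Lemma 4.** *Fix a rule and a probability vector $v$ with positive entries. For every large integer $m$, there are an integer $m'\in[m,m+C\log m]$, $b\in\mathbb R$ and $u\in\mathbb R^{m'}$ with the following property. For each $x\in[-m,m]$, some $z\in\mathcal X^{m'}$ satisfies*
$$|b+u^\top z-x|\le m^Ce^{-mH(v)},\qquad-\log w(z)\le mH(v,w)+C\log m.$$

*Proof.* Choose integers $m_l$ with sum $m$ and $|m_l-mv_l|\le1$. Let $\mathcal T\subset\mathcal X^m$ consist of the strings in which each $x_l$ occurs $m_l$ times, and put $\delta=1/|\mathcal T|$. Stirling's formula gives $q^{-m}\le\delta\le m^Ce^{-mH(v)}$. Every $z\in\mathcal T$ has $-\log w(z)\le mH(v,w)+C$.

Let $g_0$ be the smallest gap between nodes, and draw $u_1,\dots,u_m$ independently and uniformly from $[0,1/g_0]$. For $z\ne z'$, one summand of $u^\top(z-z')$ is uniform on an interval of length at least one. Hence $u^\top(z-z')$ modulo one has density at most $2$.

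On the circle $\mathbb R/\mathbb Z$, let $\chi(x)$ count the arcs $u^\top z+[0,\delta)$, $z\in\mathcal T$, that contain $x$. Then
$$\int\chi=1,\qquad E\int\chi^2\le|\mathcal T|\delta+2|\mathcal T|^2\delta^2=3.$$
By the Cauchy–Schwarz inequality, we can fix $u$ so that the union of the arcs has measure at least $1/3$.

If a subset of the circle has complement of measure $a$, then its union with a uniformly random translate has complement of expected measure $a^2$. We can therefore choose shifts $t_1,\dots,t_r\in[0,1)$ in turn so that the uncovered measure is at most $(2/3)^{2^r}$. For some $r=O(\log m)$, this is less than $q^{-m}\le\delta$. Every $x\in[-m,m]$ is then within $2\delta$ of
$$u^\top z+\sum_{l=1}^r\epsilon_lt_l+y$$
for some $z\in\mathcal T$, some $\epsilon_l\in\{0,1\}$, and some integer $y$ with $|y|\le Cm$.

After adding a fixed offset, write $y$ with $O(\log m)$ binary digits. Realize each of these digits, and each $\epsilon_l$, as $(z'-x_1)/(x_2-x_1)$ for one additional coordinate $z'\in\{x_1,x_2\}$. This adds $O(\log m)$ coordinates and increases $-\log w(z)$ by $O(\log m)$. ∎

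**Proposition 2.** *Assume A1–A4, and fix a probability vector $v$ with positive entries. There is a nonrandom $k_v=\mathcal I/H(v)+O(\log\log N)$ such that, w.h.p.,*
$$D_{k_v}\le\mathcal I\,\frac{H(v,w)}{H(v)}+C\log\log N+\frac{C\lambda_N}{\log N}.\tag{8}$$

*Proof.* Take $m=\lceil\log n/\{2H(v)\}+C'\log\log N\rceil$. For large $C'$, the approximation error in Lemma 4 is at most $(Kn)^{-1/2}$. Also $m\ge R$ for large $N$. Apply Lemma 4 to each of the $K$ coordinates, using separate blocks of factors, and put $k_v=Km'$. Lemma 3 then applies with $u=KmH(v,w)+C\log m$. Finally, $J/n\le1+2\lambda_N/\log N$. ∎

By A4, $k_v\le k_{\max}$ for large $N$, so $T_{\hat K}\le T_{k_v}$.

### C. Proofs of Theorem 1 and Corollary 1

All inequalities in this section hold w.h.p. Under A3, the restriction in Theorem 1(a) is equivalent to $\lambda_Ns_N\to\infty$.

Hölder's inequality gives $\psi(\beta)\le(1-\beta)\log q$. Hence, whenever $\lambda_Ns_N\ge1$, (4) with $\beta=1-1/\log N$ implies
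$$T_k\ge\mathcal I-Cs_N+\lambda_Nk(1-C/s_N)\qquad\text{for all }k\le k_{\max}.\tag{9}$$

*The case $\lambda=\infty$.* Put $k^*=\mathcal I/\log q$ and $e_N=s_N+(\log N)/\lambda_N=o(\log N)$. With $v$ uniform, (8) gives
$$T_{\hat K}/\lambda_N\le k^*+Ce_N.$$
Since $\mathcal I-Cs_N>0$, (9) yields $\hat K\le k^*+Ce_N$.

Next take $\beta=(\log q)/(2\lambda_N)$ in (4). Then $\beta J=N\log q/\log N$ and $\psi(\beta)\le\log q$. As $\hat K=O(\log N)$,
$$T_{\hat K}/\lambda_N\ge2(k^*-\hat K)+\hat K-Cs_N.$$
Thus $\hat K\ge k^*-Ce_N$, which proves the case $\lambda=\infty$. If $N=O(J)$, then $\lambda_N\ge c\log N$ and $e_N=O(s_N)$. This proves Corollary 1.

*The case $\lambda<\infty$: preparation.* For $x\ge0$, define
$$F(x,\beta)=\frac1\beta+x\Big\{\lambda-\frac{\psi(\beta)}\beta\Big\}.$$
For each fixed $\beta\in(0,1)$, (4) gives, uniformly in $k$,
$$T_k/\mathcal I\ge F(k/\mathcal I,\beta)-o(1)(1+k/\mathcal I).\tag{10}$$
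Direct calculation shows that
$$H(v_\beta)=\psi(\beta)+\beta H(v_\beta,w)=\psi(\beta)-\beta\psi'(\beta).$$
Using (2), and (8) with $v=v_{\beta_\lambda}$, we obtain
$$T_{\hat K}/\mathcal I\le\frac{H(v_{\beta_\lambda},w)+\lambda}{H_\lambda}+o(1)=\frac1{\beta_\lambda}+o(1).\tag{11}$$
Moreover, $F(x,\beta_\lambda)=1/\beta_\lambda$ for all $x$, and $\partial F/\partial\beta=\{xH(v_\beta)-1\}/\beta^2$.

*Lower bound for $0\le\lambda<\infty$.* Fix $0<x_-<1/H_\lambda$. The derivative is negative at $(x_-,\beta_\lambda)$, so $F(x_-,\beta)>1/\beta_\lambda$ for some $\beta<\beta_\lambda$. For this $\beta$, $F$ is decreasing in $x$. Hence (10) and (11) exclude $\hat K\le x_-\mathcal I$. In particular, this proves (b).

*Upper bound for $0<\lambda<\infty$.* Here $\beta_\lambda<1$. Fix $x_+>1/H_\lambda$. Then $F(x_+,\beta)>1/\beta_\lambda$ for some $\beta\in(\beta_\lambda,1)$. For this $\beta$, $F$ is affine in $x$ with positive slope. Hence (10) and (11) exclude $\hat K\ge x_+\mathcal I$.

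*Upper bound for $\lambda=0$ and $\lambda_Ns_N\to\infty$.* With $v=w$, (8) gives $T_{\hat K}\le\mathcal I+C\log\log N+\lambda_Nk_w$. Comparing this with (9),
$$\hat K(1-C/s_N)\le k_w+Cs_N/\lambda_N=\mathcal I/H_0+o(\log N).$$
This completes the proof. ∎

### D. Proof of Theorem 2

(a) The matrix $\hat Z$ indexes the largest of the $q^{N\hat K}$ terms in the second line of (1), and $w(\hat Z)\le1$. Hence
$$\log\{L(\hat M)/L(M^*)\}\ge-N\hat K\log q-ND_{\hat K}-1.$$
By (8), $D_{\hat K}\le T_{\hat K}\le T_{k_w}\le C(1+\lambda_N)\log N$ w.h.p.

By (5) with $\beta=1/2$, we have $E\{1_{\mathcal E}\sum_ZX(Z)^{1/2}\}\le q^{Nk}e^{CkJs_N}$. Markov's inequality and a union bound show that, w.h.p., $\log X(Z)\le Ck(N+Js_N)$ for all $k\le k_{\max}$ and all $Z\in\mathcal X^{N\times k}$.

Combine these bounds with the first inequality in (6). Since $k_{\max}/\gamma\le e^{Cs_N}$,
$$\rho(\hat M-M^*)\le(N+J)e^{Cs_N}.$$
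On $\mathcal E$, the entries of $M^*$ lie in $[-\log N,\log N]$ for large $N$. Therefore $\|\bar M-M^*\|_F^2\le4(\log N)^2\rho(\hat M-M^*)$, which proves (a).

(b) Let $\Theta_c$ be the column-centered matrix of latent vectors, and put
$$\Sigma=\Theta_c^\top\Theta_c/N=I_{K\times K}+O_P(N^{-1/2}),\qquad U=\Theta_c\Sigma^{-1/2}/\sqrt N.$$
The columns of $U$ are orthonormal. Centering the columns of $M^*/\sqrt{NJ}$ gives $G^*=U\Sigma^{1/2}(A^*)^\top/\sqrt J$. W.h.p., this matrix has rank $K$, and its nonzero singular values lie in $[C_3/2,2C_2]$.

By (a), $\|\tilde G-G^*\|_F\le\sqrt{\varepsilon_N}=o(n^{-1/4})$. Weyl's inequality then gives $\tilde K=K$.

Let $\Pi$ be the projection onto the orthogonal complement of the columns of $\tilde U$. By the Eckart–Young theorem, $\|\Pi\tilde G\|_F\le\sqrt{\varepsilon_N}$. Thus $\|\Pi G^*\|_F\le2\sqrt{\varepsilon_N}$, and so $\|\Pi U\|_F\le C\sqrt{\varepsilon_N}$.

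The singular value decomposition of $\tilde U^\top U$ provides an orthogonal $Q$ with $\|\tilde UQ-U\|_F\le\sqrt2\,\|\Pi U\|_F$. Therefore
$$J^{-1/2}\|\tilde AQ-A^*\Sigma^{1/2}\|_F=\|\tilde G^\top\tilde UQ-(G^*)^\top U\|_F\le C\sqrt{\varepsilon_N}.$$
Also $J^{-1}\|A^*\Sigma^{1/2}-A^*\|_F^2=O_P(1/N)$. Enlarging the constant in $\varepsilon_N$ proves (b).

(c) The rows $\bar m_i$ of $\bar M$ take at most $q^k$ values. So do the vectors $y_i=(A^*)^+(\bar m_i-d^*)$, where $(A^*)^+$ is the pseudoinverse. By A2,
$$\|\bar M-M^*\|_F^2\ge C_3^2J\sum_i\|y_i-\theta_i\|^2.$$
Choose $r_0>0$ so that every ball of radius $r_0$ has probability at most $q^{-k}/4$ under $g$. By the uniform law of large numbers for balls, w.h.p. none contains more than $Nq^{-k}/2$ of the $\theta_i$. The loss is then at least $C_3^2r_0^2/2$. ∎

### E. Proofs of Theorem 3 and Corollary 2

**Lemma 5.** *Let $k\ge K$ be fixed, and let a rule satisfy A5(i) with $h$ small. There are $b$ and $B$ such that every point of the unit ball of $\mathbb R^K$ is within $Ch^{k/K}$ of $b+Bz$ for some $z\in\mathcal X^k$ with $w(z)\ge(h/C_4)^k$.*

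*Proof.* Suppose that $b_1+B_1z$ and $b_2+B_2z'$ cover the unit ball to accuracies $r_1$ and $r_2$. Then $b_1+B_1z+r_1(b_2+B_2z')$ covers it to accuracy $r_1r_2$. It therefore suffices to treat $k=K+s$ with $0\le s<K$. By translating and rescaling, we may take $x_0=0$ and cover only the ball of radius $1/2$.

Let $p=\lfloor h^{-1/K}\rfloor$, and let $e_1,\dots,e_K$ be the standard basis. Define a matrix $\Gamma$ by $\Gamma e_l=pe_l-e_{l+1}$ for $l<K$ and $\Gamma e_K=pe_K$. Then $\|\Gamma^{-1}\|\le1/(p-1)$.

Modulo $\Gamma\mathbb Z^K$, we have $e_{l+1}\equiv pe_l$ and $p^Ke_1\equiv0$. Hence $\mathbb Z^K=\Gamma\mathbb Z^K+\{0,\dots,p^K-1\}e_1$. By induction,
$$\Gamma^{-s}\mathbb Z^K=\mathbb Z^K+\sum_{t=1}^s\{0,\dots,p^K-1\}\,\Gamma^{-t}e_1.$$

Let $\|\theta\|\le1/2$. Rounding $\Gamma^s\theta/h$ to $\mathbb Z^K$ shows that $\theta/h$ is within $\sqrt K(p-1)^{-s}$ of a point $m_0+\sum_tm_t\Gamma^{-t}e_1$, with $m_0\in\mathbb Z^K$ and integers $0\le m_t\le1/h$. For small $h$,
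$$\|m_0\|\le\frac1{2h}+\sqrt K+\frac{s}{h(p-1)}\le\frac1h.$$
Take $B=(I_{K\times K},\Gamma^{-1}e_1,\dots,\Gamma^{-s}e_1)$. Replace each coordinate of $h(m_0,m_1,\dots,m_s)$ by the node supplied by A5(i). The total error is at most $Ch^{1+s/K}+Ch^2\le Ch^{k/K}$. ∎

**Proof of Theorem 3.** Since $J=O(N)$, we have $n\asymp J$ and $\lambda_N=O(\log N)$.

*The dimension $k_0$.* Rescale the construction of Lemma 5 by $2R$. It then covers the ball of radius $2R$ to accuracy $r_0=CRh^{k_0/K}$. Since $k_0\alpha_{k_0}>K/2$, we have $r_0=o(n^{-1/2})$.

For $\|\theta\|\le R$, the ball of radius $n^{-1/2}$ about $\theta$ contains at least $c(n^{-1/2}/r_0)^K$ disjoint closed balls of radius $r_0$. Each contains the image of a grid point of weight at least $(h/C_4)^{k_0}$. The total weight is at least $cn^{-K/2}R^{-K}$. By Lemma 3, w.h.p.,
$$D_{k_0}\le\mathcal I+C\log\log N,\qquad T_{k_0}\le C\log N.\tag{12}$$

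*Dimensions $K\le k<k_0$.* Here $k\alpha_k<K/2$. For fixed $\beta\in(0,1)$, (4) and A5(ii) give, w.h.p.,
$$D_k\ge\beta^{-1}\{K/2-k\alpha_k-o(1)\}\log J.$$
For sufficiently small $\beta$, this exceeds the bound on $T_{k_0}$ in (12).

*Dimensions $k<K$.* The points $b+Bz_i$ lie in a hyperplane. By A1, there is $c_2\in(0,1]$ such that every slab of half-width $c_2$ has probability at most $1/4$. By the uniform law of large numbers for slabs, w.h.p. none contains more than $N/2$ of the $\theta_i$. On this event $\mathcal E'$, we have $V(Z)\ge c_2^2N/2$ for all $Z$.

Equations (5) and (7) with $\beta=1/2$ now give
$$E(1_{\mathcal E\cap\mathcal E'}e^{-ND_k/2})\le\exp\{Nk\psi(1/2)+CkJs_N-c\gamma JN\}.$$
Since $\gamma J=J^{1-o(1)}$ and $\psi(1/2)=O(\log J)$, Markov's inequality yields $D_k\ge\sqrt J$ w.h.p. Together with the previous case and (12), this proves $P(\hat K\ge k_0)\to1$.

*Dimensions $k>k_0$.* Suppose also that $N=O(J)$, so $\lambda_N\ge c\log J$. For fixed $\beta\in(0,1)$, (4), A5(ii) and (12) give, w.h.p.,
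$$T_k-T_{k_0}\ge\lambda_N-\Big\{k\alpha_k\frac{1-\beta}\beta+o(1)\Big\}\log J.$$
This is positive when $\beta$ is close enough to one. There are finitely many candidates, so $P(\hat K=k_0)\to1$. ∎

**Proof of Corollary 2.** For the rectangular rule, let $h$ be the node spacing. Then A5(i) is immediate, and A5(ii) follows from $\psi(\beta)\le(1-\beta)\log q$. Thus $\alpha_k=a$.

The Gauss–Hermite nodes are the zeros of the probabilists' Hermite polynomial $\mathrm{He}_q$. Put $h=\pi(q+1/2)^{-1/2}$. The function $y(x)=\mathrm{He}_q(x)e^{-x^2/4}$ solves
$$y''+(q+1/2-x^2/4)y=0.$$
By Sturm's comparison theorem, consecutive nodes are at least $h$ apart. By the same theorem, every closed subinterval of $[-2,2]$ of length $\pi(q-1/2)^{-1/2}=h+O(h^3)$ contains a node. This gives the node locations in A5(i), with $x_0$ a node nearest to zero.

The weights satisfy $w_l^{-1}=\sum_{t<q}\mathrm{He}_t(x_l)^2/t!$. On $[-2,2]$, we have $\mathrm{He}_t(x)^2/t!\le C(t+1)^{-1/2}$ (Szegő, 1975, Section 8.22). Hence the nodes in this interval have weight at least $ch$, which completes A5(i).

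For A5(ii), at most $1+2(\log q)/h$ nodes lie in $[-\log q,\log q]$. By Hölder's inequality, they contribute at most $\{1+2(\log q)/h\}^{1-\beta}$ to $\sum_lw_l^\beta$. The rule integrates $x^{2t}$ exactly for $t=\lceil\log q\rceil$, so every other node has weight at most $\{2t/(\log q)^2\}^t$. This decays faster than any power of $q$, and these nodes contribute $o(1)$. Thus A5 holds with $\alpha_k=a/2$, and Theorem 3 gives the result. ∎
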